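# Median-of-Means in Metric Spaces: Exact Worst-Case Rates for Block Means under Nonpositive Curvature

Claude

*Autonomous unpublished manuscript*

## Abstract

In Euclidean space, a suitable median of block means attains the sub-Gaussian rate $\sigma\sqrt{(1+L/r)/n}$, where $\sigma^2$ is the total variance, $r$ is the effective rank and $L=\log(1/\delta)$. In nonpositively curved (NPC) spaces, the guarantee for the Fréchet median-of-means is $\sigma\sqrt{L/n}$. We show that this gap is inherent in the use of block means. Consider all estimators that split the sample into disjoint blocks of size at least two, reduce each block to a nonexpansive, isometry-equivariant mean, and combine the results by an arbitrary rule. For $n\gtrsim L$, their minimax radius in the worst NPC space has order $\sigma\sqrt{L/n}$, however small the directional variances are. If every 1-Lipschitz function has variance at most $\sigma^2/r$, the order is $\sigma\sqrt{(1+L/\log(er))/n}$. We also find the order under higher moments, and the Fréchet median attains each of these rates. For procedures that stay within convex hulls, the obstruction persists for phylogenetic trees and positive definite matrices of large enough dimension.

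## 1 Introduction

Two variances govern the estimation of a mean at confidence $1-\delta$. Write $L=\log(1/\delta)$. Suppose a law on $\mathbb R^N$ has total variance $\sigma^2$ and variance at most $\sigma^2/r$ in every direction. The geometric median of block means has error of order at most $\sigma\sqrt{L/n}$ (Minsker, 2015). Lugosi and Mendelson (2019) showed that a different median of block means achieves the *sub-Gaussian rate*

$$
\sigma\sqrt{\frac{1+L/r}{n}}. \tag{1}
$$

When $r$ is large, high confidence is therefore almost free.

Many data, such as trees and covariance matrices, take values in NPC spaces. Kim, Park and Bhattacharya (2025, Theorem 4.3) extended Minsker's bound to this setting. Their estimator is the Fréchet median of block means, and it satisfies

$$
\mathbb P\left[d(\widehat\mu,\mu)\ge 11\,\sigma\sqrt{\log(1.4/\delta)/n}\right]\le\delta. \tag{2}
$$

Their scheme leaves three choices open: the blocks, the notion of mean and the notion of median. The Euclidean theory suggests that better choices should turn (2) into (1). The classical lower bound on the real line does not rule this out, since it has $r=1$.

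We show that, for a broad class of means, no such choices exist. Our contributions are the following.

1. We prove that every nonexpansive, isometry-equivariant mean of two or more points is biased on a product of trees. From this we obtain a lower bound for all rules that combine such means of disjoint blocks (Section 3).
2. We determine the minimax radius $\mathcal R$ of these estimators in the worst NPC space, up to constants, for $\delta\le 1/8$ and $n\gtrsim L$ (Section 4.1). The table gives the order of $n\mathcal R^2/\sigma^2$.
3. We transfer the construction to high-dimensional tree spaces and spaces of positive definite matrices, for procedures that stay within convex hulls (Section 4.2).

| Quantity bounded by $\sigma^2/r$ | Euclidean upper bound | Worst NPC space, exact order |
|---|---|---|
| Variance in each direction | $1+L/r$ | $L$ |
| Variance of each 1-Lipschitz function | $1+L/r$ | $1+L/\log(er)$ |
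| Squared $L^q$ norm of each centered 1-Lipschitz function, $q>2$ fixed | $1+L/r$ | $1+L/r+L/\log(ern/L)$ |

## 2 Preliminaries

### 2.1 NPC spaces

An NPC space is a complete CAT(0) space, assumed separable throughout. We use three standard facts.

- Products of NPC spaces, with the $\ell_2$ metric, are NPC.
- Projecting an outside point onto a closed convex set strictly decreases its distance to every point of the set (Sturm, 2003).
- Two copies of an NPC space, glued along a nonempty closed convex set $H$, form an NPC space (Reshetnyak's theorem; Bridson and Haefliger, 1999, Theorem II.11.1). Each copy is convex. Points $x,y$ in different copies are at distance $\inf_{z\in H}\{d(x,z)+d(z,y)\}$.

The *tripod* $T$ consists of three half-lines, called legs 1, 2 and 3, joined at a point $o$. Write $|x|=d(o,x)$, and write $tx$ for the dilation of $x$ by $t\ge0$. Define $b$ and $\phi$ by

$$
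(b(x),\phi(x))=\begin{cases}(|x|,\,0)&\text{on leg 1},\\ (-|x|,\,|x|)&\text{on leg 2},\\ (-|x|,\,-|x|)&\text{on leg 3}.\end{cases}
$$

Both functions are 1-Lipschitz, $b$ is concave along geodesics, and

$$
b=b^+-|\phi|. \tag{3}
$$

For $x=(x(1),\dots,x(N))\in T^N$, put

$$
B(x)=N^{-1/2}\sum_{i=1}^N b(x(i)).
$$

This function is concave and 1-Lipschitz. It is invariant under the isometry $\tau_i$ that exchanges legs 2 and 3 in coordinate $i$.

### 2.2 Means, medians and variances

Let $X\sim P$ have a finite second moment. Its Fréchet mean $\mu=\mu(P)$ is the unique minimizer of $y\mapsto\mathbb E\,d^2(X,y)$, and $\sigma^2(P)$ is the minimum value. The variance inequality states that $d^2(y,\mu)\le \mathbb E\,d^2(X,y)-\sigma^2(P)$ (Sturm, 2003, Proposition 4.4).

We consider two analogues of the largest eigenvalue of a covariance matrix:

$$
v_{\rm loc}(P)=\sup_{y\ne\mu}\mathbb E\left[d^2(\mu,X)\cos^2\angle_\mu(X,y)\right],
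$$

$$
v_q(P)=\sup_{f\ 1\text{-Lipschitz}}\|f(X)-\mathbb Ef(X)\|_{L^q}^2\qquad(q\ge2).
$$

The first is the *local variance* of Bartl, Lugosi, Oliveira and Rico (2025), and in $\mathbb R^N$ it equals that eigenvalue. In $\mathbb R^N$ we have $v_{\rm loc}\le v_2\le v_q$. In every space, $v_2\le\sigma^2$.

**Definition 2.1 (Mean map).** A *mean map of order $m$* on $\mathcal X$ is a map $\beta:\mathcal X^m\to\mathcal X$ such that:

- **(M1)** $\beta(x,\dots,x)=x$;
- **(M2)** $d(\beta(x_1,\dots,x_m),\beta(y_1,\dots,y_m))\le\frac1m\sum_j d(x_j,y_j)$;
- **(M3)** $\beta(gx_1,\dots,gx_m)=g\beta(x_1,\dots,x_m)$ for every isometry $g$ of $\mathcal X$ onto itself.

The empirical Fréchet mean is a mean map (Sturm, 2003, Theorem 6.3). By convexity of the metric, so is the inductive mean, which at step $j$ moves a fraction $1/j$ of the way to $x_j$. These are the two means used by Kim et al. The recursive mean of Es-Sahib and Heinich is a further example (see Navas, 2013).

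If $Z$ is the inductive or empirical Fréchet mean of $m$ independent draws from $P$, then

$$
\mathbb E\,d^2(Z,\mu)\le 2\sigma^2(P)/m. \tag{4}
$$

See Sturm (2003, Theorem 4.7) and Brunel and Serres (2025, Theorem 3), respectively. The factor 2 is unnecessary in both cases (for the second, see Boukhateb, Brunel and Stromme, 2026).

A Fréchet median of $z_1,\dots,z_k$ is a minimizer of $\sum_j d(\cdot,z_j)$. We need the case $\alpha=1/3$ of Kim et al. (2025, Lemma 3.1).

**Lemma 2.2.** *In an NPC space, suppose a Fréchet median of $z_1,\dots,z_k$ is farther than $2\rho/\sqrt3$ from a point $z$. Then more than $k/3$ of the $z_j$ are farther than $\rho$ from $z$.*

### 2.3 Block-mean estimators and earlier work

**Definition 2.3 (Block-mean estimator).** Fix disjoint sets $I_1,\dots,I_k\subseteq\{1,\dots,n\}$, each of size at least two, and mean maps $\beta_j$ of order $|I_j|$. Put $Z_j=\beta_j((X_i)_{i\in I_j})$. A *block-mean estimator* is any measurable function of $(Z_1,\dots,Z_k)$ with values in $\mathcal X$.

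The estimator is *hull-valued* if each $Z_j$ always lies in the closed convex hull of its block, and the estimate always lies in the closed convex hull of $Z_1,\dots,Z_k$.

Blocks may have different sizes. Singletons are excluded because with them every estimator would qualify.

In $\mathbb R^N$, this class contains the sub-Gaussian estimators of Lugosi and Mendelson (2019) and Hopkins (2020), once $n$ exceeds a constant multiple of $L$. Particular medians have also been studied. Minsker and Strawn (2023) improve the bound for the geometric median under regularity assumptions. Aden-Ali et al. (2026, Theorem 1.4) prove that the coordinatewise median is suboptimal. In Euclidean space, such a defect can be removed by changing the median.

In curved spaces, Yun and Park (2023) run a tournament on the blockwise Fréchet *functions*, under entropy conditions. Bartl et al. (2025) obtain (1) by trimming, under a lower curvature bound and a hugging condition. Both methods use more of the data than the block means, so they fall outside Definition 2.3. The lower bound of Hundrieser, Eltzner and Huckemann (2024) concerns laws close to one with a nonunique mean, which do not exist in NPC spaces.

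Our argument uses three earlier ideas. Hotz et al. (2013) found a one-sided Gaussian limit for the empirical Fréchet mean near a branching locus, which suggests a bias of order $m^{-1/2}$. Bias is a known obstacle to one-shot averaging (Shamir, Srebro and Zhang, 2014). Catoni (2012) uses rare large observations to bound the deviations of a sample mean from below.

## 3 Main result: A lower bound for all rules that combine block means

Let $\nu$ be the following law on $T$. With probability $0.01$, choose leg 1 and a length uniform on $[0,198]$. Otherwise, choose leg 2 or 3 with equal probability and a length uniform on $[0,2]$. Then $\int b\,d\nu=0$, and the Fréchet mean of $\nu$ is $o$.

For $m\ge2$, call $w\in\mathbb R^m$ *admissible* if all its entries equal 1, or if two entries equal some $M\ge3\sqrt m$ and the others equal 1. The second case models a block with two outliers.

**Lemma 3.1 (Every mean map is biased).** *Let $\beta:(T^N)^m\to T^N$ satisfy (M1) and (M2) and commute with $\tau_1,\dots,\tau_N$. Let $w$ be admissible and put $s=\|w\|_2/m$. For independent $Y_1,\dots,Y_m\sim\nu^{\otimes N}$, let $Z=\beta(w_1Y_1,\dots,w_mY_m)$. Then*

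$$
\mathbb EB(Z)\ge0.19\,s\sqrt N,\qquad \mathbb P\left[B(Z)<0.1\,s\sqrt N\right]\le e^{-c_0N},
$$

*where $c_0>0$ is universal.*

By (3), $b$ has a positive part on leg 1 and a negative part on legs 2 and 3. Nonexpansiveness forces the mean to follow the data out along leg 1. Together with symmetry, it also limits how far the mean can move along legs 2 and 3. The block means thus fall in a convex set $\{B\ge h\}$ that misses the population mean.

A rule that knows the bias might correct it. To prevent this, let $\mathcal D_N$ consist of two copies of $T^N$ glued along $\{B\ge1\}$. It is an $N$-dimensional polyhedral NPC space. A block mean in the shared set does not reveal which copy contains the data.

For $q\ge2$, $r\ge1$ and $n\ge L$, define

$$
\lambda=\begin{cases}\log(er),&q=2,\\ \log(ern/L),&q>2,\end{cases}\qquad\qquad \Lambda=\max\{1,\,L/\lambda\}.
$$

**Theorem 3.2 (Lower bound).** *Fix $q\ge2$. There are $c,C>0$, depending only on $q$, with the following property. Let $0<\delta\le1/8$, $n\ge L$ and $1\le r\le N$. Then there are laws $P_+,P_-$ on $\mathcal D_N$, with a common variance $\sigma^2>0$, such that*

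$$
v_{\rm loc}(P_\pm)\le\frac{2\sigma^2}{N},\qquad v_q(P_\pm)\le\frac{C\sigma^2}{r}, \tag{5}
$$

*and every block-mean estimator $\widehat\mu$ with $k$ blocks, where $C\log(2k)\le N$, satisfies*

$$
\max_{P\in\{P_+,P_-\}}P^{\otimes n}\left[d(\widehat\mu,\mu(P))\ge c\,\sigma\sqrt{\Lambda/n}\right]>\delta.
$$

Both proofs are in Appendix A.1.

**Remark 3.3.**

1. For $q=2$ and $r=1$ we have $\Lambda=L$. The lower bound then matches (2), although the local variance is only $2\sigma^2/N$.
2. If $N\ge C\log n$, every number of blocks is covered. The laws $P_\pm$ do not depend on the estimator, which may be designed with knowledge of both.
3. The population means have Euclidean neighborhoods, so $v_{\rm loc}$ is the top eigenvalue of an ordinary covariance matrix.
4. The theorem concerns the information kept by block means. One raw observation outside the shared set distinguishes $P_+$ from $P_-$.

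## 4 Statistical applications

### 4.1 Exact rates and optimality of the Fréchet median

When Lipschitz functions have small moments, a block mean rarely falls far from $\mu$. Fewer than $L$ blocks can then suffice.

**Proposition 4.1 (Upper bound).** *Let $P$ be a law on an NPC space with $\sigma^2(P)\le\sigma^2$ and $v_q(P)\le\sigma^2/r$, where $r\ge1$. Let $0<\delta\le1/8$. Let $\widehat\mu$ be a Fréchet median of the inductive or empirical Fréchet means of $k$ disjoint blocks of size $\lfloor n/k\rfloor$.*

*(a) If $q=2$, $n\ge8L$ and $k=\lceil3L/\log(er)\rceil$, then*

$$
\mathbb P\left[d(\widehat\mu,\mu)>11\,\sigma\sqrt{k/n}\right]\le\delta.
$$

*(b) If $q>2$, there are $C_1,C_2$, depending only on $q$, such that for $n\ge C_2L$ and $k=\lceil C_1L/\min\{r,\lambda\}\rceil$,*

$$
\mathbb P\left[d(\widehat\mu,\mu)>C_2\,\sigma\sqrt{k/n}\right]\le\delta.
$$

Let $v$ denote $v_{\rm loc}$ or $v_q$. On a given NPC space, take the infimum of the radii $\rho$ for which some block-mean estimator satisfies $\mathbb P[d(\widehat\mu,\mu)>\rho]\le\delta$ for all $P$ with $\sigma^2(P)\le\sigma^2$ and $v(P)\le\sigma^2/r$. Let $\mathcal R(v)$ be the supremum of this quantity over NPC spaces.

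**Theorem 4.2 (Minimax radii).** *Let $\sigma>0$, $r\ge1$, $0<\delta\le1/8$ and $n\ge CL$. Then*

$$
\mathcal R(v_{\rm loc})\asymp\sigma\sqrt{\frac Ln},\qquad
\mathcal R(v_2)\asymp\frac{\sigma}{\sqrt n}\sqrt{1+\frac{L}{\log(er)}},
$$

*and, for $q>2$,*

$$
\mathcal R(v_q)\asymp\frac{\sigma}{\sqrt n}\sqrt{1+\frac Lr+\frac{L}{\log(ern/L)}}.
$$

*The constants, including $C$, are universal in the first two statements and depend only on $q$ in the third. A Fréchet median-of-means attains each order.*

Thus no other median improves on the Fréchet median by more than a constant in the worst NPC space. The proofs for this section are in Appendix A.2.

### 4.2 Phylogenetic trees and positive definite matrices

Many estimators are hull-valued. By the projection property, these include both Fréchet median-of-means estimators of Kim et al. They also include rules that select one of the same block means, as in Hsu and Sabato (2016). For such estimators no gluing is needed, and the lower bound holds in standard spaces.

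**Theorem 4.3.** *Let $q,\delta,n,r,N$ be as in Theorem 3.2. Let $\mathcal X$ be either*

*(a) the Billera–Holmes–Vogtmann space of rooted trees with $3N$ leaves, or*

*(b) the space of $2N\times2N$ symmetric positive definite matrices with the affine invariant metric.*

*There is a law $P$ on $\mathcal X$, with variance $\sigma^2>0$, that satisfies (5) and has the following property. Every hull-valued block-mean estimator with $C\log(2k)\le N$ satisfies*

$$
P^{\otimes n}\left[d(\widehat\mu,\mu(P))\ge c\,\sigma\sqrt{\Lambda/n}\right]>2\delta .
$$

**Remark 4.4.** In (b), $\sigma$ is large compared with the curvature scale, and it depends on $n$. The theorem rules out a bound of the form (1) that holds uniformly over laws. It makes no claim about a fixed law as $n\to\infty$.

## 5 Conclusion

Among block-mean estimators, the bound (2) has the best possible order over NPC spaces, even when the local variance is arbitrarily small. A finite moment bound on all Lipschitz functions reduces the confidence term by at most a logarithmic factor. Our constants are large, and we have not tried to optimize them. Three questions remain open.

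1. Does Theorem 4.3 hold for rules that leave the convex hull? Our proof for arbitrary rules uses the glued space.
2. The number of blocks in Proposition 4.1 depends on $r$. Can the same rates be attained without knowing $r$?
3. What are the minimax radii on manifolds with curvature in $[-1,0]$, as functions of $\sigma$ as well as $n$, $\delta$ and $r$?

## Appendix A: Deferred proofs

### A.1 Proofs in Section 3

**Proof of Lemma 3.1.** For $y\sim\nu$ and $\xi=b(y)$, direct calculation gives

$$
\mathbb E\xi=0,\qquad \mathbb E\xi^2=132,\qquad \mathbb E\phi(y)^2=1.32.
$$

*Step 1: A scalar inequality.* Let $\xi_j$ be independent copies of $\xi$. We claim that

$$
\mathbb E(\xi_1+\dots+\xi_m)^+\ge1.38\sqrt m\qquad(m\ge2). \tag{6}
$$

Let $J\sim\mathrm{Bin}(m,0.01)$ count the positive terms. Given $J$, the sum has expectation $100J-m$. By Jensen's inequality, the left side of (6) is at least $\mathbb E(100J-m)^+=\mathbb E(100J-m)^-$.

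For $2\le m\le100$, the event $J=0$ gives the lower bound $m(0.99)^m$. The function $\sqrt m\,(0.99)^m$ is log-concave and exceeds $1.38$ at $m=2$ and $m=100$. This proves (6) in that range.

For $m>100$, the variable $U=J-m/100$ has variance $V=0.0099m\ge0.99$, and $\mathbb EU^4\le3V^2+V\le5V^2$. Hölder's inequality gives

$$
\mathbb E|U|\ge V^{3/2}(\mathbb EU^4)^{-1/2}\ge\sqrt{V/5}.
$$

Hence $\mathbb E(100U)^+=50\,\mathbb E|U|\ge2\sqrt m$, which completes the proof of (6).

If $w$ has two entries equal to $M\ge 3\sqrt m$, then $\|w\|_2^2\le19M^2/9$. Conditioning on the two corresponding variables and using (6) gives $\mathbb E(\sum_j w_j\xi_j)^+\ge1.38\sqrt2\,M$. Therefore, for every admissible $w$,

$$
\mathbb E\Big(\frac1m\sum_jw_j\xi_j\Big)^+\ge1.34\,s. \tag{7}
$$

*Step 2: The positive part.* By (M1) and (M2), every $z\in T^N$ satisfies

$$
d(Z,z)\le\frac1m\sum_jd(w_jY_j,z).
$$

Let $z_t$ have its $i$th coordinate on leg 1 at distance $t$ from $o$, and its other coordinates at $o$. For each $x$, we have $t-d(x,z_t)\to b(x(i))$ as $t\to\infty$. It follows that

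$$
b(Z(i))\ge\frac1m\sum_jw_j\,b(Y_j(i)).
$$

By (7), $\mathbb E\,b^+(Z(i))\ge1.34\,s$ for every $i$.

*Step 3: The negative part.* Generate each $Y_j(i)$ by first drawing a point on leg 1 or leg 2, and then exchanging legs 2 and 3 according to an independent fair bit $\epsilon_{ji}$. Condition on everything except the bits, and put

$$
F(\epsilon)=(\phi(Z(i)))_{i\le N}\in\mathbb R^N.
$$

Flipping all of $\epsilon_{1i},\dots,\epsilon_{mi}$ applies $\tau_i$ to every observation. This changes the sign of $F_i$, so $\mathbb E_\epsilon F=0$.

Flipping only $\epsilon_{ji}$ moves the $j$th observation by $2w_j|\phi(Y_j(i))|$. By (M2), it moves $F$ by at most $2w_j|\phi(Y_j(i))|/m$ in Euclidean norm. Write $\epsilon^{ji}$ for the flipped array. The Efron–Stein inequality (Boucheron et al., 2013, Theorem 3.1), summed over the coordinates of $F$, gives

$$
\mathbb E_\epsilon\|F\|_2^2\le\frac14\sum_{j,i}\mathbb E_\epsilon\|F(\epsilon)-F(\epsilon^{ji})\|_2^2\le\frac1{m^2}\sum_{j,i}w_j^2\,\phi(Y_j(i))^2.
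$$

Thus $\mathbb E\|F\|_2^2\le1.32\,Ns^2$. By Cauchy–Schwarz, $\mathbb E\sum_i|\phi(Z(i))|\le1.15\,Ns$. Together with (3) and Step 2, this proves $\mathbb EB(Z)\ge0.19\,s\sqrt N$.

*Step 4: Concentration.* Consider a path $[0,1]\to T$ that runs out and back along the support of $\nu$ on each leg. On each leg it has constant speed and spends a time equal to the mass of that leg. This path is Lipschitz and maps the uniform law to $\nu$. Composing it with the normal distribution function shows that $\nu$ is the image of $\mathcal N(0,1)$ under a $K_0$-Lipschitz map, with $K_0$ universal.

By (M2) and Cauchy–Schwarz, $B(Z)$ is then a $K_0s$-Lipschitz function of $mN$ independent standard normal variables. Gaussian concentration (Boucheron et al., 2013, Theorem 5.6) gives

$$
\mathbb P\left[B(Z)<\mathbb EB(Z)-0.08\,s\sqrt N\right]\le e^{-c_0N},\qquad c_0=\frac{0.08^2}{2K_0^2}. \tag{8}
$$

The second assertion follows. ∎

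**Proof of Theorem 3.2.** Choose $K=K(q)\ge2$ so that $q(6+\log K)\le K/2$, and put

$$
m_0=Kn/\Lambda\ge K,\qquad h=0.08\sqrt{N/m_0}.
$$

The statement is invariant under rescaling of the metric. We may therefore glue the two copies of $T^N$ along $H=\{B\ge h\}$.

*Step 1: Random multipliers.* For each integer $l\ge1$, let $R$ take the value

$$
M_l=3\cdot2^l\sqrt{m_0}\quad\text{with probability}\quad p_l=2^{-(q+1)l}(rm_0)^{-q/2}.
$$

Otherwise let $R=1$. Then $p:=\sum_lp_l\le1/(7m_0)$ and $\sum_lp_lM_l^q=3^qr^{-q/2}$. In particular,

$$
\|R-1\|_{L^q}\le3/\sqrt r,\qquad 1\le\mathbb ER^2\le16. \tag{9}
$$

Let $R_1,\dots,R_n$ be independent copies of $R$. Consider a block of size $m$, and put $u=m/m_0$. We define when the block is *good*.

- If $u\le1$, it is good when all its multipliers equal 1. This has probability $(1-p)^m\ge e^{-u}$.
- If $u>1$, put $l=\lceil\log_2u\rceil$. The block is good when two of its multipliers equal $M_l$ and the others equal 1.

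In the second case, $u\le2^l<2u$, so

$$
3\sqrt m\le3m/\sqrt{m_0}\le M_l\le6n.
$$

In both cases, the multipliers of a good block form an admissible vector with $s\ge m_0^{-1/2}$.

Put $\ell=4q\log(er)+(q-2)\log m_0$. In the second case, the block is good with probability

$$
\binom m2p_l^2(1-p)^{m-2}\ge2^{-2q-4}\,u^{-2q}\,r^{-q}\,m_0^{2-q}\,e^{-u}\ge e^{-u\ell}.
$$

The last step uses $(2q+4)\log2+2q\log u+u\le4qu$ for $u\ge1$ and $q\ge2$. The blocks are disjoint, so all are good with probability at least $e^{-n\ell/m_0}=e^{-\Lambda\ell/K}$.

Suppose first that $\Lambda=L/\lambda$. If $q=2$, then $\ell=8\lambda$. If $q>2$, then

$$
\log m_0=\log K+\log\lambda+\log(n/L)\le(2+\log K)\lambda.
$$

In either case $\ell\le q(6+\log K)\lambda\le K\lambda/2$, so $e^{-\Lambda\ell/K}\ge e^{-L/2}$.

Suppose instead that $\Lambda=1$. Then every block has $u\le1$, and all are good with probability at least $e^{-1/K}\ge e^{-L/2}$. Thus, in all cases,

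$$
\mathbb P[\text{all blocks are good}]\ge\sqrt\delta. \tag{10}
$$

*Step 2: The law on one copy.* Let $Y\sim\nu^{\otimes N}$ be independent of $R$. For $\eta\in(0,1]$, obtain $Y^\eta$ by stretching leg 1 by the factor $1+\eta$ in every coordinate. Let $Q$ be the law of $X=RY^\eta$, and put

$$
a=\mathbb E\,b(X(i))=0.99\,\eta\,\mathbb ER>0.
$$

For $y$ on leg 1, $\mathbb E\,d^2(X(i),y)=\mathbb E(b(X(i))-|y|)^2$. The point of leg 1 at distance $a$ from $o$ is therefore a local minimizer, and by convexity a global one. Hence every coordinate of $\mu=\mu(Q)$ equals this point, and $B(\mu)=a\sqrt N$.

The space is Euclidean near $\mu$. The geodesic from $\mu$ to $x$, parametrized on $[0,1]$, has initial velocity $(b(x(i))-a)_{i\le N}$. So $\sigma^2(Q)$ and $v_{\rm loc}(Q)$ are the trace and the top eigenvalue of the covariance matrix of $(b(X(i)))_{i\le N}$. As $\eta\to0$, this matrix tends to $132\,\mathbb ER^2\cdot I_N$. Using (9), fix $\eta$ so small that

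$$
100N<\sigma^2(Q)<2200N,\qquad v_{\rm loc}(Q)<\frac{2\sigma^2(Q)}N,\qquad B(\mu)<\frac h2, \tag{11}
$$

and also $1188\,\eta n\le0.02/\sqrt{m_0}$. This choice does not depend on the estimator.

Let $f$ be 1-Lipschitz. The vector $Y^\eta$ is a $2K_0$-Lipschitz image of a standard normal vector, and it lies within $396\sqrt N$ of $(o,\dots,o)$. Gaussian concentration and (9) give

$$
\|f(X)-\mathbb Ef(Y^\eta)\|_{L^q}\le\|f(Y^\eta)-\mathbb Ef(Y^\eta)\|_{L^q}+396\sqrt N\,\|R-1\|_{L^q}\le C_q\big(1+\sqrt{N/r}\big).
$$

Centering at $\mathbb Ef(X)$ costs at most a factor 2. Since $r\le N$, we obtain $v_q(Q)\le C\sigma^2(Q)/r$.

*Step 3: The two laws.* Let $\iota_\pm$ be the inclusions of the two copies of $T^N$, and let $P_\pm$ be the image of $Q$ under $\iota_\pm$. Each copy is closed and convex, so $\mu(P_\pm)=\iota_\pm\mu$. Since $\mu\notin H$, gluing does not change a neighborhood of $\mu$. Hence (5) holds. Moreover, by (11),

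$$
d(\mu(P_+),\mu(P_-))=2\,d(\mu,H)\ge h. \tag{12}
$$

*Step 4: The block means coincide.* Let $\pi$ be the 1-Lipschitz map that folds both copies onto $T^N$. For each mean map $\beta_j$ of the estimator, define

$$
\widetilde\beta_j(x_1,\dots,x_m)=\pi\beta_j(\iota_+x_1,\dots,\iota_+x_m).
$$

This map satisfies (M1) and (M2). Each $\tau_i$ preserves $H$, so it extends to an isometry of the glued space that commutes with $\pi$ and $\iota_+$. By (M3), $\widetilde\beta_j$ commutes with every $\tau_i$.

Take independent copies $Y_1,\dots,Y_n$ of $Y$, independent of the multipliers. Let $G$ be the event that every block is good and

$$
B\big(\widetilde\beta_j((R_iY_i)_{i\in I_j})\big)\ge0.1\sqrt{N/m_0}\qquad\text{for all }j.
$$

If $N\ge(2/c_0)\log(2k)$, then $ke^{-c_0N}\le1/4$. Apply Lemma 3.1 conditionally on the multipliers. By (10) and $\delta\le1/8$,

$$
\mathbb P(G)\ge\tfrac34\sqrt\delta>2\delta. \tag{13}
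$$

On $G$, replacing $R_iY_i$ by $X_i=R_iY_i^\eta$ moves each observation in a block by at most

$$
6n\cdot198\,\eta\sqrt N\le0.02\sqrt{N/m_0}.
$$

By (M2), $\widetilde\beta_j((X_i)_{i\in I_j})\in H$ for every $j$.

Thus, on $G$, every block mean of the sample $(\iota_+X_i)$ lies in the shared set. It is fixed by the isometry that exchanges the two copies. By (M3), it equals the corresponding block mean of $(\iota_-X_i)$.

The estimator therefore takes the same value on the two samples. By (12), this value is at distance at least $h/2$ from one of the two population means. The two error probabilities sum to at least $\mathbb P(G)>2\delta$. Finally, (11) gives

$$
h/2=0.04\sqrt{N\Lambda/(Kn)}\ge c\,\sigma\sqrt{\Lambda/n}.\qquad∎
$$

### A.2 Proofs in Section 4

**Proof of Proposition 4.1.** Put $m=\lfloor n/k\rfloor$. The conditions on $n$ ensure that $m\ge2$ and $m\ge n/(2k)$. Let $D$ be the distance from one block mean to $\mu$. If $\mathbb P[D>\rho]\le p$, then Lemma 2.2 and a union bound over sets of blocks give

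$$
\mathbb P\left[d(\widehat\mu,\mu)>2\rho/\sqrt3\right]\le2^kp^{k/3}=(8p)^{k/3}. \tag{14}
$$

By (4), $\mathbb ED\le\sqrt2\,\sigma/\sqrt m$. As in Brunel and Serres (2025), we control the fluctuations of $D$ through (M2). Write $D-\mathbb ED=\sum_{j=1}^m\Delta_j$ for the Doob martingale decomposition. Given $X_1,\dots,X_{j-1}$, the increment $\Delta_j$ is a centered $(1/m)$-Lipschitz function of $X_j$. Its conditional $L^q$ norm is therefore at most $\sigma/(m\sqrt r)$. In particular, the conditional second moments sum to at most $V=\sigma^2/(rm)$.

*Case I: $q=2$.* Chebyshev's inequality gives $\mathbb P[D>6.5\,\sigma/\sqrt m]\le1/(25r)$. Since $8/25<1/e$, the right side of (14) is at most $(er)^{-k/3}\le\delta$. The radius is at most

$$
(2/\sqrt3)\cdot6.5\sqrt2\,\sigma\sqrt{k/n}\le11\,\sigma\sqrt{k/n}.
$$

*Case II: $q>2$.* The truncated increments $\min\{\Delta_j,y\}$ have nonpositive conditional means, and their conditional second moments sum to at most $V$. Freedman's (1975) inequality for such increments gives, for $t,y>0$,

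$$
\mathbb P[D-\mathbb ED\ge t]\le\sum_j\mathbb P[\Delta_j>y]+\exp\left(-\frac{t^2}{2(V+yt)}\right).
$$

Put $\theta=\min\{r,\log(erm)\}\ge1$ and $\gamma=\min\{1,(q-2)/4\}$. Take $t=A\sigma/\sqrt m$ with $A\ge4$, and $y=t/(16\theta)$. Then $V\le t^2/(16\theta)$, so the exponential term is at most $e^{-4\theta}\le e^{-\theta}/16$.

By Markov's inequality, the sum is at most

$$
(16\theta/A)^q\,m^{1-q/2}r^{-q/2}\le(16/A)^q\log^q(erm)\,(rm)^{1-q/2}\le\tfrac1{16}(erm)^{-\gamma},
$$

provided $A=A(q)$ is large enough. We may thus take $\rho=(A+\sqrt2)\sigma/\sqrt m$ and $p=e^{-\gamma\theta}/8$ in (14).

Let $C_1=6/\gamma$. Then $k\le(C_1+1)L$, so $m\ge\sqrt{n/L}$ once $n\ge C_2L$ with $C_2$ large. This gives $\theta\ge\min\{r,\lambda\}/2$, and hence $(8p)^{k/3}\le\delta$. ∎

**Proof of Theorem 4.2.** The upper bounds follow from Proposition 4.1. For $v_{\rm loc}$, use part (a) with $r=1$, which applies because $v_2(P)\le\sigma^2(P)$.

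For the lower bounds, note that $2k\le n$. After applying Theorem 3.2, we rescale the space so that the two laws have the prescribed variance $\sigma^2$. Let $C\ge1$ be the constant of that theorem.

For $v_{\rm loc}$, apply it with $q=2$, with 1 in place of $r$, and with $N\ge\max\{2r,C\log n\}$. For $v_q$, apply it with $Cr$ in place of $r$ and $N\ge C\max\{r,\log n\}$. Replacing $r$ by $Cr$ changes $\lambda$ by at most a constant factor.

It remains to obtain the term $L/r$ when $q>2$. This is the classical Gaussian bound on the line. The laws $\mathcal N(\pm z\tau/\sqrt n,\tau^2)$ belong to the class if $\tau^2=c_q\sigma^2/r$ with $c_q$ small. The error probabilities of any test between them, based on $n$ observations, sum to at least $2\Phi(-z)$, where $\Phi$ is the standard normal distribution function. For $z=c\sqrt L$ with a small universal $c$, this exceeds $2\delta$. Hence $\mathcal R(v_q)\ge c\tau\sqrt{L/n}$. ∎

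**Proof of Theorem 4.3.** We use the law $Q$ and the constants $m_0,h,\eta,a$ from the proof of Theorem 3.2.

*Case I: Trees.* Divide the leaves into $N$ triples. Fix a binary backbone, with positive edge lengths, in which every triple is a clade. Each triple can be resolved in three ways by an edge of variable length, and these resolutions form a tripod.

A geodesic between two trees interpolates the lengths of their common edges linearly, and is the product of the geodesics in the subtrees that those edges separate (Billera et al., 2001; Owen and Provan, 2011). The trees with the fixed backbone therefore form a closed convex copy of $T^N$. Each $\tau_i$ is induced by a transposition of two leaves, which is an isometry of tree space.

Let $P$ be $Q$ on this copy. Its mean lies in the interior of a top-dimensional orthant, so (5) holds in tree space. A hull-valued mean map restricts to a map on $T^N$ that satisfies the hypotheses of Lemma 3.1. By (13) and the argument following it, all block means lie in $H$ with probability greater than $2\delta$. The estimate then lies in $H$ too, and $d(\mu,H)\ge h/2$.

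*Case II: Matrices.* Let $\mathcal M$ consist of the block-diagonal positive definite matrices with $N$ blocks of size $2\times2$, each of determinant one. It is closed, totally geodesic and isometric to a product of $N$ hyperbolic planes. Congruence by $\mathrm{diag}(1,-1)$ in one block is an isometry of the whole space. It reflects the corresponding plane in a geodesic, which we call the mirror.

The assertion is scale invariant, so we divide the metric by a large number $t$. Let $\psi$ map the legs of $T$ isometrically onto three rays of a rescaled plane. The rays start at one point and make angles $2\pi/3$, and the first lies along the mirror. The map $\psi$ is 1-Lipschitz, and it turns the exchange of legs 2 and 3 into the reflection. Let $P$ be the image of $Q$ under $\psi$, applied in each coordinate. Then $v_q(P)\le v_q(Q)$.

Let $\Delta$ be the closed ideal triangle spanned by the three rays. Let $\widetilde b$ be minus the Busemann function of the first ray, and let $\widetilde\phi$ be the signed distance to the mirror. Both are 1-Lipschitz, and $\widetilde b$ is concave. Thinness of hyperbolic triangles gives the following, with errors uniform over all points:

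- $d(\psi x,\psi y)=d(x,y)+O(1/t)$;
- $\Delta$ is convex, contains $\psi(T)$, and lies within $O(1/t)$ of $\psi(T)$;
- $\widetilde b\circ\psi=b+O(1/t)$ and $\widetilde\phi\circ\psi=\phi+O(1/t)$.

Consequently $\widetilde b=\widetilde b^+-|\widetilde\phi|+O(1/t)$ on $\Delta$.

We first locate the block means. They are hull-valued, so they lie in $\Delta^N$. Put $\widetilde B(x)=N^{-1/2}\sum_i\widetilde b(x(i))$, and repeat the proof of Lemma 3.1 with $\widetilde b$, $\widetilde\phi$ and the observations $\psi(w_jY_j)$.

Step 2 acquires an error $O(1/t)$. The bound on $F$ in Step 3 and the concentration bound (8) are unchanged, since they use only the reflections and upper bounds on distances. Hence

$$
\mathbb E\widetilde B(Z)\ge(0.19\,s-O(1/t))\sqrt N.
$$

For $t$ large, this is at least $0.18\,s\sqrt N$ whenever $s\ge m_0^{-1/2}$, and (8) gives the tail bound of Lemma 3.1. The proof of (13), and the comparison of $Y$ with $Y^\eta$, now apply as before. With probability greater than $2\delta$, all block means lie in the closed convex set $\{x\in\mathcal M:\widetilde B(x)\ge h\}$. The estimate then lies in this set too.

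It remains to locate the population mean and compute the variances. The mean lies in $\mathcal M$, and each of its coordinates equals the mean $\mu_t$ of $\psi(X(1))$. This point lies in $\Delta$, and by symmetry on the mirror. If $z\in\Delta$ is within $O(1/t)$ of $\psi y$, then

$$
\|d(\psi X(1),z)\|_{L^2}=\|d(X(1),y)\|_{L^2}+O(1/t).
$$

So $\psi(\mu(1))$ minimizes the Fréchet function up to $o(1)$ as $t\to\infty$. By the variance inequality, $\mu_t$ lies on the first ray for large $t$, at a distance $a_t\to a>0$ from its origin. In particular, $\widetilde B(\mu(P))\to a\sqrt N<h/2$.

A geodesic from $\mu_t$ to the second or third ray crosses the perpendicular to the mirror at $\psi(o)$. Its angle with the mirror is thus at most the angle of parallelism for the unscaled distance $ta_t$, which tends to zero. In coordinates along and across the mirror, it follows that

$$
\log_{\mu_t}\psi(x)\to(b(x)-a,\,0)\qquad\text{for every }x\in T.
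$$

These vectors have norm at most $|x|+a_t$. By dominated convergence, $\sigma^2(P)\to\sigma^2(Q)$ and $v_{\rm loc}(P)\to v_{\rm loc}(Q)$.

The inequalities in (11) are strict, so (5) holds for large $t$. On the event above, $d(\widehat\mu,\mu(P))\ge h/2\ge c\,\sigma(P)\sqrt{\Lambda/n}$. The choice of $t$ does not depend on the estimator. ∎
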